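# The Balanced Facility Location Problem: Approximation and Hardness under Sufficient Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt and Singh [11] prove that the balanced facility location problem is NP-hard even under sufficient capacity, that is, when every facility could hold all users. We strengthen this to bounds on approximability. Suppose the total user weight at each facility is at most $\rho$ times its capacity, so that sufficient capacity means $\rho\le1$. For such instances we give a deterministic $4/3$-approximation that violates no constraint, and we show that the factor $1.04$ is NP-hard to achieve. Unless P = NP, the best factor for $\rho\le 1$ is $1+\Theta(\rho)$, and it is $1+\Theta(\rho^2)$ when the open facilities are given. For every fixed $\rho>1$, achieving any finite factor is NP-hard, even when a feasible solution is supplied. Finally, for $\rho\le1$, the saving relative to empty facilities has approximation threshold exactly $1-1/e$.

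**Keywords** facility location problem · approximation algorithms · complexity · convex relaxation

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

We study the quadratic facility location model of Schmitt and Singh [12], which was motivated by the closure of recycling centers in Bavaria. A planner keeps a limited number of facilities open and assigns users to them, aiming at utilizations that are both high and even.

Schmidt and Singh [11] call this the Balanced Facility Location Problem (BFLP). Their main theorem [11, Theorem 2.1] shows NP-completeness even when the open facilities are given and no capacity constraint can be violated. The reduction is from the partition problem and uses two facilities. It therefore excludes neither a pseudo-polynomial algorithm nor an approximation scheme for this case. The heuristics in [11] carry no worst-case guarantee. We address both gaps.

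The data are a set $I$ of $n$ users, a set $J$ of facilities with rational capacities $C_j>0$, and an integer budget $1\le B\le|J|$. User $i$ has rational weight $W_{ij}=U_iP_{ij}$ at facility $j$, the product of a population and a preference. With utilizations $u_j=\sum_i W_{ij}x_{ij}/C_j$, the model is

$$
\begin{aligned}
z^*=\min_{x,y\text{ binary}}\ &\sum_{j\in J}C_j(1-u_j)^2\\
\text{s.t. }\ &\sum_{j\in J}y_j\le B,\qquad u_j\le1\quad\forall j\in J,\\
&\sum_{j\in J}x_{ij}=1\quad\forall i\in I,\qquad x_{ij}\le y_j\quad\forall i\in I,\ j\in J.
\end{aligned}\tag{1}
$$

The Balanced User Assignment Problem (BUAP) is the case $B=|J|$. For a fixed rational $\rho>0$, we write BFLP($\rho$) and BUAP($\rho$) for the instances that satisfy

$$\sum_{i\in I}W_{ij}\le\rho\,C_j\qquad\forall j\in J.\tag{2}$$

Thus BUAP(1) is the Sufficient Capacity User Assignment Problem (SCUAP) of [11, Theorem 2.1].

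Model (1) has two close relatives. The first is minimizing the sum of squared loads on unrelated machines. Im and Li [8], building on [9], obtain the factor $4/3$ for that problem with the rounding of Shmoys and Tardos [14]. If the unused capacity of a facility is viewed as a load, our $4/3$ bound for the BUAP is an analogue of theirs. The new difficulty is the budget, because closing a facility removes all of its users at once. We show that the same factor remains attainable.

The second is allocation with concave-additive valuations. The additive guarantee of Kell and Sun [10, Theorem 3.7] gives the factor $1+\rho^2/(4(1-\rho)^2)+\varepsilon$ for BUAP($\rho$) when $\rho<1$. An upper bound of order $\rho^2$ for small $\rho$ thus follows from their work. That factor is unbounded as $\rho\to1$, and their model has no budget.

Our contributions are the following.

(i) For $\rho\le1$, it is NP-hard to approximate BFLP($\rho$) within $1+\rho/27$ and BUAP($\rho$) within $1+\rho^2/77$. For $\rho=1$, the factors can be raised to $1.04$ and $1.036$, respectively (Theorem 2.1).

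(ii) For $\rho>1$, it is NP-hard to approximate either problem within any finite factor, even given a feasible solution (Theorem 2.2).

(iii) For $\rho\le1$, a deterministic polynomial-time algorithm approximates BFLP($\rho$) within $\min\{4/3,\,1+2\rho/3\}$ and BUAP($\rho$) within $\min\{4/3,\,1+3\rho^2/4\}$ (Theorem 3.1).

(iv) For $\rho\le1$, the saving $\sum_jC_j-z$ in BFLP($\rho$), where $z$ is the objective value, can be approximated within $1-1/e$. Every larger constant is NP-hard to achieve (Theorem 4.1).

All hardness results hold for positive integer weights and capacities of polynomial magnitude. In particular, the SCUAP is strongly NP-hard.

Section 2 proves (i) and (ii), Section 3 proves (iii), and Section 4 proves (iv). Section 5 states what remains open.

## 2 Complexity

Our first reduction starts from the following problem.

**Definition 2.1** The Gap Parity Problem (3LIN$_\varepsilon$)

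*Instance:* Equations $\ell$ of the form $\chi_p\chi_q\chi_r=b_\ell$, each in three distinct $\pm1$ variables, with $b_\ell\in\{\pm1\}$.

*Question:* Does some assignment satisfy at least a fraction $1-\varepsilon$ of the equations (YES), or does every assignment satisfy at most a fraction $1/2+\varepsilon$ (NO)?

**Lemma 2.1** ([7]) *For every fixed $0<\varepsilon<1/4$, distinguishing these two cases is NP-hard.*

We first make the instance regular. Replace each variable $v$ that occurs $d_v$ times by $d_v$ copies. Replace each equation on $p,q,r$ by all its $d_pd_qd_r$ versions on the copies, each of weight $\omega_\ell=1/(d_pd_qd_r)$.

The YES case is preserved by giving all copies the original value. The NO case is preserved because the weighted fraction satisfied by an assignment of the copies equals the expected fraction of original equations satisfied when each variable follows an independent random copy.

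Let $N$ be the new number of variables. The equations containing any one variable have total weight $1$, and all equations together have weight $N/3$. Write $\mathbb E_\ell$ for the weighted average over equations. In a NO instance,

$$\mathbb E_\ell[b_\ell f_pf_qf_r]\le2\varepsilon\qquad\forall f\in[-1,1]^N,\tag{3}$$

since the left side is multilinear and the bound holds at the vertices of the cube.

We use the gadget that Chakrabarty and Goel [2] designed for budgeted allocation; see [15] for recent work on hardness of this kind. Our additions are the analysis for the quadratic objective and the treatment of solutions that open both or neither of a variable's facilities. Given $\alpha,\beta>0$ with $\alpha+\beta=\rho\le1$, construct an instance as follows:

- Each variable $v$ has two facilities $(v,1)$ and $(v,-1)$, each of capacity $1$.
- Each variable has a *switch user* of weight $\alpha$ at both of its facilities.
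- For each equation $\ell$ and each of its four satisfying patterns $(s_p,s_q,s_r)$, there are three *equation users*. Each has weight $\beta\omega_\ell/6$ at $(p,s_p)$, $(q,s_q)$ and $(r,s_r)$.

All other weights are zero for now. An equation containing $v$ has six users of positive weight at $(v,s)$, so (2) holds with equality. Counted once each, the equation users have total weight $2\beta N/3$.

**Proposition 2.1**

*(a) In a YES instance with assignment $\chi$, the equation users can be assigned to the facilities $(v,\chi_v)$ so that each receives load at least $\frac23\beta(1-\delta_v)$, where the $\delta_v\ge0$ have average at most $\varepsilon$.*

*(b) In a NO instance, let $S\subseteq J$ contain both facilities of exactly $\theta N$ variables. Then the equation users contribute at most $\beta N(7+3\theta+2\varepsilon)/12$ to the total load of $S$.*

*Proof.* (a) Suppose $\chi$ satisfies $\ell$. One satisfying pattern agrees with $\chi$ in all three positions. Each of the other three agrees with it in exactly one position, a different one each time. The twelve users of $\ell$ can therefore be split equally among the three selected facilities, giving each load $\frac23\beta\omega_\ell$. Place the users of violated equations at arbitrary selected facilities, and let $\delta_v$ be the weight of the violated equations containing $v$.

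(b) Write $2\cdot\mathbf 1[(v,s)\notin S]=m_v-sf_v$, where $m_v\in\{0,1,2\}$ counts the facilities of $v$ outside $S$, and $f_v\in\{-1,0,1\}$. In a uniformly random satisfying pattern, the signs are uniform and pairwise independent, and their product is $b_\ell$. Hence the fraction of users of $\ell$ with no positive weight in $S$ is

$$\tfrac18\,(m_pm_qm_r-b_\ell f_pf_qf_r).$$

We have $m_pm_qm_r\ge1$ except on a weighted fraction at most $3\theta$ of the equations. By (3), these users account for at least a fraction $(1-3\theta-2\varepsilon)/8$ of the total weight $2\beta N/3$. The claim follows. □

**Theorem 2.1** *Fix $0<\rho\le1$. It is NP-hard to approximate BUAP($\rho$) within $1+\rho^2/77$ and BFLP($\rho$) within $1+\rho/27$. It is also NP-hard to approximate the SCUAP within $1.036$ and BFLP(1) within $1.04$. All statements hold for polynomially bounded positive integer weights and capacities.*

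*Proof.* The function $(1-u)^2$ is convex, decreasing and $2$-Lipschitz on $[0,1]$. All $O(\varepsilon)$ terms below have absolute constants.

*The BUAP.* Take $\alpha=2\rho/3$ and $\beta=\rho/3$. In a YES instance, apply Proposition 2.1(a) and send each switch user to $(v,-\chi_v)$. Then

$$z^*/N\le(1-2\rho/9)^2+(1-2\rho/3)^2+O(\varepsilon).\tag{4a}$$

Now consider a NO instance. We may assume that every user is assigned where its weight is positive, since moving it there cannot increase the objective. Let $S$ be the $N$ facilities that receive no switch user, so that $\theta=0$.

The average utilizations $u'$ on $S$ and $u''$ outside $S$ satisfy $u'+u''=\alpha+2\beta/3=8\rho/9$. Proposition 2.1(b) gives $u'\le\rho(7+2\varepsilon)/36$. By convexity, $z^*/N\ge(1-u')^2+(1-u'')^2$. With the sum fixed, this bound decreases in $u'$ for $u'\le4\rho/9$. Hence

$$z^*/N\ge(1-7\rho/36)^2+(1-25\rho/36)^2-O(\varepsilon).\tag{4b}$$

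As $\varepsilon\to0$, the ratio of (4b) to (4a) tends to

$$1+\frac{17\rho^2/648}{(1-2\rho/9)^2+(1-2\rho/3)^2}\ \ge\ 1+\frac{17\rho^2}{1296}\ >\ 1+\frac{\rho^2}{77}.$$

At $\rho=1$ the limit is $481/464>1.036$.

*The BFLP.* Take $\alpha=\rho/5$, $\beta=4\rho/5$ and $B=N$. In a YES instance, open the facilities $(v,\chi_v)$, give them the switch users, and apply Proposition 2.1(a). Then

$$z^*/N\le1+(1-11\rho/15)^2+O(\varepsilon).\tag{5a}$$

In a NO instance, we may assume that exactly $N$ facilities are open. If $\theta N$ variables have both facilities open, then $\theta N$ variables have neither open, and their switch users contribute nothing. The average utilization of the open facilities is therefore at most

$$\frac\rho5(1-\theta)+\frac\rho{15}(7+3\theta+2\varepsilon)=\frac{2\rho}3+\frac{2\rho\varepsilon}{15}.$$

By convexity,

$$z^*/N\ge1+(1-2\rho/3)^2-O(\varepsilon).\tag{5b}$$

The ratio of (5b) to (5a) tends to

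$$1+\frac{\rho(30-21\rho)}{450-330\rho+121\rho^2}.$$

This exceeds $1+\rho/27$ because $360-237\rho-121\rho^2>0$ on $[0,1]$. At $\rho=4/5$ it equals $1+132/3293>1.04$, and those instances also belong to BFLP(1).

*Positive integer data.* Let $K=\lceil n/(\varepsilon\rho)\rceil$. Replace each capacity by $K$ and each weight by $W'_{ij}=1+\lfloor(K-n/\rho)W_{ij}\rfloor$. Then $\sum_iW'_{ij}\le\rho K$, so (2) still holds. Moreover,

$$-nW_{ij}/\rho\le W'_{ij}-KW_{ij}\le1,$$

so every utilization in every solution changes by at most $n/K\le\varepsilon$. Thus (4a)–(5b) hold for $z^*/(KN)$. The new weights arise from populations $U_i=2K$ and preferences $P_{ij}=W'_{ij}/(2K)\in(0,1)$. Choosing $\varepsilon$ small enough in terms of $\rho$ completes the proof. □

For $\rho>1$ we reduce from a different problem.

**Definition 2.2** The 3-Partition Problem

*Instance:* Positive integers $T$ and $t_1,\dots,t_{3m}$, with $m\ge2$, $T/4<t_i<T/2$ and $\sum_it_i=mT$.

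*Question:* Can the $t_i$ be split into $m$ groups, each of sum $T$?

**Lemma 2.2** ([5]) *The 3-Partition Problem is strongly NP-complete.*

**Theorem 2.2** *Fix $\rho>1$. Deciding whether $z^*=0$ in BUAP($\rho$) is NP-hard, even for polynomially bounded positive integer data and with a feasible solution supplied. Hence neither BUAP($\rho$) nor BFLP($\rho$) has a polynomial-time approximation with a finite factor, unless P = NP.*

*Proof.* Let $K=\lceil m(T+1)\rho/(\rho-1)\rceil$, and construct:

- $m$ facilities, each of capacity $K+T$;
- for each $t_i$, a user of weight $t_i$ at every facility;
- for each facility, a private user of weight $K$ there and weight $1$ elsewhere.

The total weight at a facility is $K+mT+m-1\le\rho K$, so (2) holds. A facility without its private user has load less than $K$. Shifting the private users cyclically and placing the others arbitrarily is therefore feasible.

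$\Longrightarrow$ Given a 3-partition, assign to each facility one group and its private user. Every facility is full, so $z^*=0$.

$\Longleftarrow$ If $z^*=0$, every facility is full and so holds its private user. The remaining users at each facility have total weight $T$. □

## 3 An approximation algorithm for the BFLP

### 3.1 Background

From now on $\rho\le1$, so the capacity constraints are redundant. We scale the data to integers and write $a_{ij}=W_{ij}/C_j$. Opening an unused facility does not change the objective, so we may open exactly $B$ facilities.

We use two standard facts.

- **(F1)** The incidence matrix of the union of two laminar families is totally unimodular [13, Theorem 41.11].
- **(F2)** A linear program with polynomially many variables, inequalities of polynomial encoding length and a polynomial-time separation algorithm can be solved in polynomial time. An optimal dual solution of polynomial support can also be found. If the feasible region is bounded, any rational point in it can be written in polynomial time as a convex combination of vertices [6, Chapter 6].

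### 3.2 A convex relaxation

Let

$$\mathcal P=\Big\{(x,y):\ \sum_jy_j=B,\ \ \sum_jx_{ij}=1\ \ \forall i,\ \ 0\le x_{ij}\le y_j\le1\ \ \forall i,j\Big\}.$$

For $\nu\ge0$, let $\psi_\nu(t)=t\max\{t-\nu,0\}$, which is nondecreasing for $t\ge0$. Define

$$\phi_j(x,y;\nu)=1-y_j+\frac34\Big[2\nu(y_j-u_j)-\frac34\nu^2y_j+\sum_i\psi_\nu(a_{ij})(y_j-x_{ij})\Big]\tag{6}$$

and $\Phi_j(x,y)=\max_{0\le\nu\le2}\phi_j(x,y;\nu)$. The last sum in (6) charges a facility for large users that it receives only in part. For fixed $\nu$, expression (6) is affine in $(x,y)$, so $\Phi_j$ is convex.

**Lemma 3.1** *Let $(x,y)\in\mathcal P$, and write $u_j=y_jw_j$ with $w_j\in[0,\rho]$. Then $\Phi_j\ge1-y_jw_j(2-w_j)$. If $(x,y)$ is binary, then $\Phi_j\le(1-u_j)^2$.*

*Proof.* For the first claim, take $\nu=\frac43(1-w_j)$ and drop the last sum in (6), which is nonnegative.

Now let $(x,y)$ be binary. If $y_j=0$, both sides of the second claim equal $1$. If $y_j=1$, put $V=1-u_j$. By (2), the $a_{ij}$ of the users not assigned to $j$ sum to at most $V$. The last sum in (6) is thus at most $\max\{0,V^2-\nu V\}$. The claim follows from the identities

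$$\tfrac43V^2-\big(2\nu V-\tfrac34\nu^2\big)=\tfrac43\big(V-\tfrac34\nu\big)^2,$$

$$\tfrac43V^2-\big(2\nu V-\tfrac34\nu^2+V^2-\nu V\big)=\tfrac13\big(V-\tfrac32\nu\big)^2.\qquad\square$$

**Lemma 3.2** *Given a rational $\eta>0$, a point of $\mathcal P$ with $\sum_jC_j\Phi_j\le z^*+\eta$ can be found in time polynomial in the encoding lengths of the instance and of $\eta$.*

*Proof.* Let $\Gamma$ be the grid on $[0,2]$ with spacing $1/\lceil3\sum_jC_j/\eta\rceil$. Minimize $\sum_jC_jt_j$ subject to $(x,y)\in\mathcal P$ and $t_j\ge\phi_j(x,y;\nu)$ for all $j\in J$ and $\nu\in\Gamma$. By Lemma 3.1, the optimum is at most $z^*$. On $\mathcal P$, the function $\phi_j$ is $3$-Lipschitz in $\nu\in[0,2]$, so an optimal solution has the required accuracy.

To separate, first check membership in $\mathcal P$. The numbers $a_{ij}$ cut $[0,2]$ into at most $n+1$ intervals. On each, $\phi_j$ is a concave polynomial in $\nu$ of degree at most two. A best grid point in an interval is its first or last grid point, or one next to the stationary point. Separation therefore takes polynomial time, and (F2) applies. □

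### 3.3 The rounding algorithm

Fix the point $(x,y)$ from Lemma 3.2. For each facility $j$, order the users by nonincreasing $a_{ij}$, and let $I_{jk}$ be the first $k$ of them. Put

$$\kappa_{jk}=\Big\lceil\sum_{i\in I_{jk}}x_{ij}-y_j\Big\rceil,\qquad k=1,\dots,n.$$

Let $\mathcal Q$ consist of all $(X,Y)$ with entries in $[0,1]$ such that

$$\sum_jY_j=B,\qquad\sum_jX_{ij}=1\quad\forall i,\tag{7a}$$

$$\kappa_{jk}-1\le\sum_{i\in I_{jk}}X_{ij}-Y_j\le\kappa_{jk}\quad\forall j,k.\tag{7b}$$

Controlling sorted prefix sums is the idea behind the rounding in [14]. We add the term $-Y_j$, which ensures that a facility is closed only in the outcomes where it would receive its smallest loads.

**Lemma 3.3** *The polytope $\mathcal Q$ contains $(x,y)$, and all its vertices are binary.*

*Proof.* Membership is immediate. Substitute $Z_j=1-Y_j$. The rows of (7a) become sums over pairwise disjoint sets of variables. The rows of (7b) become sums over the sets $\{Z_j\}\cup\{X_{ij}:i\in I_{jk}\}$, which form disjoint chains. Both families are laminar and all bounds are integers, so (F1) applies. □

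**Algorithm 1** `joint rounding`

*Input:* an instance of model (1) with $\rho\le1$; an accuracy $\eta>0$.

*Output:* a feasible solution and its objective value $\bar z$.

1. Compute $(x,y)$ by Lemma 3.2.
2. Write $(x,y)$ as a convex combination of vertices of $\mathcal Q$, using (F2).
3. For each of these vertices $(X,Y)$, open the facilities with $Y_j=1$ and assign the users according to $X$. Move any user at a closed facility to an arbitrary open one.
4. Return the best solution found.

### 3.4 Analysis

View the convex combination as a random vertex $(X,Y)$ with mean $(x,y)$. Fix a facility and drop its index. Number the users so that $a_1\ge\dots\ge a_n$, and set $a_{n+1}=0$. Define

$$R=1-\sum_ia_iX_i\in[1-\rho,1],\qquad D=1-Y+YR^2.$$

The moves in line 3 only add load to open facilities, and by (2) they cannot exceed any capacity. The facility's cost is therefore at most $C\cdot D$.

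By (7b), the quantity $\xi_k=\kappa_k+Y-\sum_{i\le k}X_i$ lies in $\{0,1\}$. Put

$$G=\sum_k(a_k-a_{k+1})\xi_k\in[0,a_1],\qquad r=1-\sum_k(a_k-a_{k+1})\kappa_k.$$

The number $r$ is not random. Summation by parts gives

$$R=r+G-a_1Y.\tag{8}$$

In particular, $R\le r$ when $Y=1$, and $R\ge r$ when $Y=0$.

**Lemma 3.4** $\mathbb E[D]\le\frac43\Phi$.

*Proof.* Set

$$\nu=\mathbb E[YR]\in[0,1],\qquad g=\max\{a_1-\nu,0\},\qquad\bar y=1-y.$$

Write $\psi=\psi_\nu$ and $\Psi=\sum_i\psi(a_i)(y-x_i)$.

*Step 1: the second moment.* Let $m=r-g-\nu/2$, and suppose $Y=1$. If $a_1\le\nu$, then (8) gives $R-m=G-a_1+\nu/2\in[-\nu/2,\nu/2]$. If $a_1>\nu$, it gives $R-m=G-\nu/2$. In both cases $(R-m)^2\le\nu^2/4+\psi(G)$. Since $YR$ has mean $\nu$ and $\bar y\le1$,

$$
\begin{aligned}
\mathbb E[YR^2]&=\nu^2+\mathbb E[(YR-m)^2]-(m-\nu)^2\\
&\le\nu^2+\bar ym^2+\tfrac14y\nu^2+\mathbb E[Y\psi(G)]-\bar y(m-\nu)^2\\
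&=\nu^2+\tfrac14y\nu^2+2\bar y\nu(r-g-\nu)+\mathbb E[Y\psi(G)].
\end{aligned}\tag{9}
$$

*Step 2: the large users.* We claim that every outcome satisfies

$$Y\psi(G)\le\psi(a_1)(Y-X_1)+\sum_{i\ge2}\psi(a_i)(1-X_i).\tag{10}$$

Since $x_i\le y\le1$, we have $\kappa_k\le k-1$. If $Y=0$, then (7b) with $k=1$ forces $X_1=0$, and (10) holds.

If $Y=1$, let $l$ be the first index with $X_l=0$, or $l=n+1$ if there is none. For $k<l$ we have $\xi_k=\kappa_k+1-k\le0$, so $\xi_k=0$. Hence $G\le a_l$. The right side of (10) is at least $\psi(a_l)$, which proves the claim.

Next, $\psi(a_i)\le ga_i$ for every $i$. By (2),

$$\sum_{i\ge2}\psi(a_i)\le g(1-a_1)=g(1-g-\nu).$$

Taking expectations in (10) now gives

$$\mathbb E[Y\psi(G)]\le\Psi+\bar y\,g(1-g-\nu).\tag{11}$$

*Step 3: comparison with the relaxation.* Since $R\ge r$ when $Y=0$, we have $1-u=\mathbb E[R]\ge\nu+\bar yr$. Equivalently, $y-u\ge\nu+\bar y(r-1)$. Evaluating (6) at our choice of $\nu$ gives

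$$\tfrac43\Phi\ge\tfrac43\bar y+2\nu^2+2\bar y\nu(r-1)-\tfrac34y\nu^2+\Psi.\tag{12}$$

Finally, $\mathbb E[D]=\bar y+\mathbb E[YR^2]$. When we combine (9), (11) and (12), the terms in $r$ and $\Psi$ cancel:

$$
\begin{aligned}
\tfrac43\Phi-\mathbb E[D]&\ge\bar y\big(3\nu^2+3g\nu+g^2-2\nu-g+\tfrac13\big)\\
&=\bar y\Big(3\big(\nu+\tfrac g2-\tfrac13\big)^2+\tfrac{g^2}4\Big)\ \ge\ 0.\qquad\square
\end{aligned}
$$

For small $\rho$, the same rounding does better.

**Lemma 3.5**

*(a) If $\rho\le1/2$, then $\mathbb E[D]\le(1+2\rho/3)\,\Phi$.*

*(b) If $\rho\le2/3$ and $y=1$, then $\mathbb E[D]\le(1+3\rho^2/4)\,\Phi$.*

*Proof.* (a) Write $u=yw$ with $w\in[0,\rho]$. By (8), $(Y-y)(R-r)\le0$ in every outcome. Hence $Y$ and $R$ have nonpositive covariance, and $\mathbb E[Y(1-R)]\ge yu=y^2w$.

Since $D=1-Y(1-R)(1+R)$ and $1+R\ge2-\rho$, we obtain $\mathbb E[D]\le1-(2-\rho)y^2w$. With Lemma 3.1,

$$2\Phi-(2-\rho)\mathbb E[D]\ \ge\ \rho-2yw(2-w)+(2-\rho)^2y^2w\ \ge\ \rho-\frac{w(2-w)^2}{(2-\rho)^2}\ \ge\ 0.$$

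The second inequality minimizes over real $y$. The third holds because $w(2-w)^2$ is increasing on $[0,2/3]$. It remains to note that $2/(2-\rho)\le1+2\rho/3$ for $\rho\le1/2$.

(b) Here $D=R^2$. Let $\mu=\mathbb E[R]$, so that $\mu^2\le\Phi$ by Lemma 3.1. From $(1-R)(R-1+\rho)\ge0$ and the AM–GM inequality,

$$\mathbb E[R^2]\le(2-\rho)\mu-(1-\rho)\le\frac{(2-\rho)^2}{4(1-\rho)}\mu^2=\Big(1+\frac{\rho^2}{4(1-\rho)}\Big)\mu^2.$$

The claim follows because $1-\rho\ge1/3$. □

**Theorem 3.1** *Fix $0<\rho\le1$. With a suitable $\eta$, Algorithm 1 runs in deterministic polynomial time and returns a feasible solution with $\bar z\le\tau z^*$. Here $\tau=\min\{4/3,\,1+2\rho/3\}$ for BFLP($\rho$), and $\tau=\min\{4/3,\,1+3\rho^2/4\}$ for BUAP($\rho$).*

*Proof.* In the BUAP, $B=|J|$ forces $y_j=1$ for all $j$. Outside the ranges of $\rho$ in Lemma 3.5, we have $\tau=4/3$. Thus Lemmas 3.4 and 3.5 give $\mathbb E[D_j]\le\tau\Phi_j$ in all cases. The best solution is no worse than the average, so

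$$\bar z\le\tau\sum_jC_j\Phi_j\le\tau(z^*+\eta).$$

Let $M$ be the denominator of $\tau$ multiplied by $\prod_jC_j$, and choose $\eta=1/(2M)$. This number has polynomial encoding length. The difference $\bar z-\tau z^*$ is an integer multiple of $1/M$ and is at most $\tau\eta<1/M$. It is therefore nonpositive. □

## 4 The approximation threshold for the saving

If all facilities are empty, the objective equals $\sum_jC_j$. A solution with loads $L_j$ improves on this by the *saving*

$$\sigma=\sum_jh_j(L_j),\qquad h_j(L)=2L-L^2/C_j.$$

Maximizing $\sigma$ has the same optimal solutions as model (1). We determine its approximability by adapting the configuration rounding of Fleischer et al. [4] and the pipage rounding of Ageev and Sviridenko [1]. The lower bound rests on the following result.

**Lemma 4.1** ([3]) *Given a family of sets and a number $B$, it is NP-hard to find $B$ sets that cover at least a fraction $\gamma$ of the maximum number of elements coverable by $B$ sets, for every constant $\gamma\in(1-1/e,1]$.*

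**Theorem 4.1** *Fix $0<\rho\le1$. For BFLP($\rho$), a solution with $\sigma\ge(1-1/e)\sigma^*$ can be found in deterministic polynomial time. Achieving any larger constant is NP-hard, even for polynomially bounded positive integer data.*

*Proof.* On $[0,C_j]$, the function $h_j$ is concave, nondecreasing and $2$-Lipschitz, with $h_j(L)\ge L$.

*Preprocessing.* Let $\varepsilon=1/(11|J|)$ and $W_{\max}=\max_{i,j}W_{ij}$, and note that $W_{\max}\le\sigma^*$. Round all weights down to multiples of $\varepsilon W_{\max}/(2n)$. The optimum falls by at most $\varepsilon\sigma^*$, and restoring the weights cannot reduce the saving of any solution. We work with the rounded weights.

*Relaxation.* For $T\subseteq I$, let $W_j(T)=\sum_{i\in T}W_{ij}$. Consider

$$
\begin{aligned}
\Lambda=\max_{\lambda\ge0}\ &\sum_{j,T}h_j(W_j(T))\,\lambda_{jT}\\
\text{s.t. }\ &\sum_T\lambda_{jT}\le1\ \ \forall j,\qquad\sum_{j,T}\lambda_{jT}=B,\qquad\sum_j\sum_{T\ni i}\lambda_{jT}\le1\ \ \forall i.
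\end{aligned}\tag{13}
$$

Then $\Lambda\ge(1-\varepsilon)\sigma^*$. Separation for the dual amounts to maximizing $h_j(W_j(T))$ minus an additive price of $T$. There are $O(n^2/\varepsilon)$ possible loads, and dynamic programming finds the cheapest set for each. By (F2), we obtain an optimal $\lambda$ of polynomial support.

*Rounding.* Put $y_j=\sum_T\lambda_{jT}$. Each facility independently draws a set $T_j$ with probabilities $\lambda_{jT}/y_j$, taking $T_j=\emptyset$ if $y_j=0$. It offers each user $i\in T_j$ the amount $h_j(W_j(T_j))W_{ij}/W_j(T_j)$, read as zero if the denominator vanishes. All other offers are zero.

Given the open facilities, send each user to an open facility with the highest offer. Since $h_j$ is concave and nondecreasing with $h_j(0)=0$, the saving is at least the sum of the accepted offers.

Let $\pi_{ij}(t)$ be the probability that the offer of $j$ to $i$ exceeds $t$. If facilities open independently with probabilities $y'_j$, the expected sum of the highest offers is

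$$F(y')=\sum_i\int_0^\infty\Big(1-\prod_j\big(1-y'_j\pi_{ij}(t)\big)\Big)\,dt.$$

At $y'=y$, the sum $q=\sum_jy_j\pi_{ij}(t)$ is at most $1$ by (13). By AM–GM and concavity, the integrand is at least $\gamma_0q$, where

$$\gamma_0=1-(1-1/|J|)^{|J|}\ \ge\ 1-e^{-1-1/(2|J|)}\ \ge\ 1-1/e+\varepsilon.$$

Integrating and summing over users gives $F(y)\ge\gamma_0\Lambda\ge(1-1/e)\sigma^*$.

The function $F$ is multilinear with nonpositive mixed second derivatives. It is therefore convex along any line that raises one coordinate and lowers another by the same amount. While two coordinates are fractional, move along such a line to the better endpoint in the unit cube. After at most $|J|$ moves, exactly $B$ facilities are open and $F$ has not decreased.

Now fix the sets $T_j$ one at a time by conditional expectations. Only polynomially many offer values occur, so all these expectations can be computed exactly in polynomial time.

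*Hardness.* Fix $\gamma\in(1-1/e,1]$ and a rational $\delta>0$ with $\gamma-\delta>1-1/e$. Given sets $A_j$ on $n$ elements, let $K=\lceil2n/(\delta\rho)\rceil$. Put $C_j=nK^2$. Put $W_{ij}=K$ if $i\in A_j$, and $W_{ij}=1$ otherwise. Then $\sum_iW_{ij}\le C_j/K$, so (2) holds, and $(2-1/K)L\le h_j(L)\le2L$ for every attainable load $L$.

If the optimal coverage is $c^*\ge1$, then $\sigma^*\ge(2K-1)c^*$. A solution whose open facilities cover $c$ elements has $\sigma\le2(Kc+n)$. Thus $\sigma\ge\gamma\sigma^*$ implies $c\ge(\gamma-2n/K)c^*\ge(\gamma-\delta)c^*$, and Lemma 4.1 applies. □

## 5 Conclusion

Unless P = NP, the sufficient-capacity condition of [11] marks the exact boundary of approximability in the parameter $\rho$. For $\rho\le1$, the best factors are $1+\Theta(\rho)$ for the BFLP and $1+\Theta(\rho^2)$ for the BUAP. For $\rho>1$, no finite factor is possible. When capacities are generous, choosing the facilities is therefore harder to approximate than assigning the users.

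Two questions remain open. First, our constants for objective (1) do not match: the threshold for BFLP(1) lies between $1.04$ and $4/3$. Second, our algorithms require $\rho\le1$, which practical instances need not satisfy. By Theorem 2.2, guarantees for such instances need further assumptions or a different measure of error.
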